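# Convex Approximation and the Curse of Dimensionality in Shape-Constrained Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how large a regression model must be to contain a convex approximation of a convex function. The targets are convex and 1-Lipschitz on $[-1,1]^n$, and the error is measured in $L^2$ for the uniform distribution. Without a shape constraint, polynomials of degree independent of $n$ reach any fixed accuracy. We prove that, for every sufficiently small fixed accuracy, requiring the approximation to be convex raises the necessary degree to $\Theta(n)$. It also raises the smallest possible dimension of a linear model from polynomial in $n$ to $e^{\Theta(n)}$. The lower bounds use no complexity assumption, and they hold for targets that are exponentially close to polynomials of degree 11. We obtain exponential lower bounds as well for the norm in any reproducing kernel Hilbert space of normalized trace, and for the width or weights of one-hidden-layer networks with a Lipschitz activation. In particular, sum of squares convex regression needs exponentially many coefficients in the worst case, at every level of the hierarchy and for any amount of data. The matching upper bound comes from a univariate polynomial operator whose tensor powers preserve convexity.

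**Keywords:** convex regression, polynomial regression, shape-preserving approximation, curse of dimensionality, sum of squares polynomials

**AMS classification:** 41A29, 41A46, 41A63, 62G08, 90C23

## 1 Introduction

Consider a feature vector $X$ that is uniformly distributed over the box $B=[-1,1]^n$, and a response $Y=f(X)+\nu$, where $\nu$ is independent standard Gaussian noise. We observe $m$ independent copies $(X_i,Y_i)$ and wish to estimate $f$. We write $\mu$ for the law of $X$, $\|\cdot\|$ for the norm of $L^2(\mu)$, and $|\cdot|$ for the Euclidean norm. The function $f$ belongs to

$$\mathcal F_n=\{f:B\to\mathbb R \;:\; f\text{ convex},\ f(0)=0,\ |f(x)-f(x')|\le|x-x'|\text{ for all }x,x'\}.$$

A standard approach is to choose a model and fit the data by one of its convex members. For the space $P_{n,d}$ of polynomials of degree at most $d$, this gives

$$\min_{g\in P_{n,d}}\ \sum_{i=1}^m\big(Y_i-g(X_i)\big)^2\qquad\text{s.t. } g\text{ is convex over }B. \tag{1}$$

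Curmei and Hall [5] show that (1) is NP-hard for $d\ge3$. They replace the constraint by a sum of squares certificate of level $r$, and call the solution a sum of squares estimator (SOSE). For fixed $d$ and $r$, it is computed by a semidefinite program of size polynomial in $n$. Their consistency theorem lets $d$ and $r$ grow in a fixed dimension, and their experiments with a few features favor small degrees.

These results leave open how the degree must depend on $n$ when the accuracy is fixed. Without the constraint, it need not depend on $n$ at all (Proposition 2.1). Since the target itself satisfies the constraint, one might expect the same for (1). We show that the degree must instead be proportional to $n$, and that no other choice of basis functions avoids a model of exponential size.

Besides degree and dimension, we use two measures of size.

**Definition 1 (Order).** A function in $L^2(\mu)$ has *order* at most $d$ if it is a sum of square-integrable functions, each depending on at most $d$ variables.

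Polynomials of degree $d$ have order at most $d$. So do additive models with arbitrary $d$-way interactions.

**Definition 2 (Product norm).** The *product norm* $\|g\|_\otimes$ is the infimum of $\sum_t|\lambda_t|$ over all countable representations

$$g(x)=\sum_t\lambda_t\prod_{j=1}^n\varphi_{t,j}(x_j),$$

where $\lambda_t\in\mathbb C$ and the $\varphi_{t,j}$ are measurable complex functions with $|\varphi_{t,j}|\le1$.

The factors in Definition 2 may depend on the target, so the product norm also measures the size of nonlinear models.

### 1.1 Literature Review

Three lines of work are close to ours.

The first is shape-preserving approximation, whose univariate theory is surveyed in [14]. Shvedov [19] proved a first-order estimate for convex polynomial approximation on convex bodies. Bondarenko, Prymak and Shevchuk [4] recently proved a second-order estimate on the ball. Konovalov and Leviatan [13] studied shape-preserving widths on an interval, where the best linear space is sought. All of these concern rates in a fixed dimension. In high dimension, Hinrichs, Novak and Woźniakowski [11] proved a curse of dimensionality for deterministic approximation of bounded convex functions from function values. Their class has no Lipschitz bound, and the difficulty is present without a constraint on the output. De, Nadimpalli and Servedio [6] bound the number of halfspaces needed to approximate convex sets in Gaussian measure.

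The second is estimation with a constrained output. Convex polynomial fitting by sums of squares goes back to Magnani, Lall and Boyd [16], and shape-constrained kernel estimators are developed in [1]. Ferreira Pinto, Marcussen, Mossel and Nadimpalli [7] show that, under the Gaussian measure and at fixed accuracy, polynomially many samples suffice to learn a Lipschitz convex function by a convex one. Lange, Marcussen and Vasilyan [15] study learning with a Lipschitz output. Our question concerns the size of the model in which a convex estimate must lie.

The third supplies our techniques.

- Distributions that look uniform on linearly many coordinates are built from expanders, following Grigoriev [9], Schoenebeck [17], and Benabbas, Georgiou, Magen and Tulsiani [2].
- The passage from degree to dimension adapts Sherstov's pattern matrix method [18]. See [12] for related bounds on linear and kernel models.
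- The treatment of products follows Haramaty, Lee and Viola [10], who showed that bounded independence together with noise suffices for such functions.

The main new ingredient is a pair of random points, each locally uniform, that together violate monotonicity of a gradient.

### 1.2 Outline and Contributions

Section 2 states the lower bounds (Theorem 2.2) and the matching upper bound (Theorem 2.3). Section 3 gives the consequences for the SOSE, for linear and kernel estimators, and for shallow networks. Section 4 derives all of the lower bounds from one linear functional, which is constructed in Appendix A. Appendix B proves the upper bound.

## 2 The Size of Convex Approximations

### 2.1 Review of Orthogonal Decompositions

Let $L_\alpha$, $\alpha\in\mathbb N^n$, be the orthonormal product Legendre basis of $L^2(\mu)$, and let $\hat g(\alpha)$ be the coefficients of $g$. Grouping indices by their support gives the orthogonal decomposition $g=\sum_{S\subseteq[n]}g_S$. The component $g_S$ depends only on the variables in $S$ and has mean zero in each of them. We write $g^{>d}=\sum_{|S|>d}g_S$, so that $g$ has order at most $d$ exactly when $g^{>d}=0$.

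The following standard estimate is our unconstrained benchmark.

**Proposition 2.1.** *If $f$ is 1-Lipschitz over $B$ and $f_\ell$ is its orthogonal projection on $P_{n,\ell}$, then $\|f-f_\ell\|^2\le 1/(2\ell+2)$ for every $\ell\ge0$.*

*Proof.* Legendre's differential equation gives

$$\sum_\alpha\sum_j\alpha_j(\alpha_j+1)\,\hat f(\alpha)^2\le\int\sum_j(1-x_j^2)(\partial_jf)^2\,d\mu\le1.$$

It remains to use $\alpha_j(\alpha_j+1)\ge2\alpha_j$. □

### 2.2 Lower Bounds

**Theorem 2.2.** *There are absolute constants $\varepsilon,c>0$ such that, for all large $n$, there is a finite family $(f_\iota)$ in $\mathcal F_n$ with the following properties. Each $f_\iota$ is within $L^2$ distance $e^{-cn}$ of $P_{n,11}$. Call $g$ a convex approximation of $f_\iota$ if $g$ is convex over $B$ and $\|g-f_\iota\|\le\varepsilon$. Then:*

*(i) No $f_\iota$ has a convex approximation of order at most $cn$.*

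*(ii) A linear space of dimension at most $e^{cn}$ contains a convex approximation of $f_\iota$ for at most a fraction $e^{-cn}$ of the indices $\iota$.*

*(iii) Let $\mathcal H$ be a separable reproducing kernel Hilbert space over $B$ with a measurable kernel satisfying $\int K(x,x)\,d\mu\le1$. Its ball of radius $e^{cn}$ contains a convex approximation of $f_\iota$ for at most a fraction $e^{-cn}$ of the indices.*

*(iv) Every convex approximation $g$ of any $f_\iota$ satisfies $\|g\|_\otimes\ge e^{cn}$.*

The proof is given in Section 4 and Appendix A.

### 2.3 A Matching Upper Bound

**Theorem 2.3.** *For every $\eta>0$ there is an integer $k$ with the following property. For every $n$ and every $f\in\mathcal F_n$, there is a polynomial $g$, convex over $B$ and of degree at most $k$ in each variable, such that $\|f-g\|\le\eta$.*

The proof is given in Appendix B. These polynomials have total degree at most $kn$ and lie in a space of dimension $(k+1)^n$. Combining this with Theorem 2.2(i)–(ii) gives the sharp orders.

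**Corollary 2.4.** *Fix $0<\eta\le\varepsilon$. The least degree for which every $f\in\mathcal F_n$ is within $\eta$ of a polynomial convex over $B$ is $\Theta(n)$. The least dimension of a linear space whose convex members achieve this accuracy is $e^{\Theta(n)}$.*

Without the constraint, Proposition 2.1 gives degree $O(\eta^{-2})$ and dimension $n^{O(\eta^{-2})}$.

**Remark 2.1.** Our constants $\varepsilon$ and $c$ are very small, so the results are asymptotic in $n$. We treat the uniform design and the convexity constraint. We make no claim about the bounded-derivative constraints of [5] or about deep networks.

## 3 Consequences for Convex Regression

**Corollary 3.1.** *For all large $n$, the following hold.*

*(i) There is $f\in\mathcal F_n$ such that, for every data set, every $d\le cn$ and every level $r$, both the solution of (1) and the convex SOSE have $L^2$ error greater than $\varepsilon$.*

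*(ii) Suppose that an estimator $\hat g$ is convex and lies in a linear space of dimension at most $e^{cn}$, which may depend on $X_1,\dots,X_m$ but not on the responses. Then $\mathbb P(\|\hat g-f\|\le\varepsilon)\le e^{-cn}$ for some $f\in\mathcal F_n$.*

*Proof.* Part (i) follows from Theorem 2.2(i). For (ii), choose $\iota$ uniformly at random. Conditionally on the design, Theorem 2.2(ii) bounds the probability of success by $e^{-cn}$. Hence the same bound holds for some fixed $\iota$. □

Part (ii) applies to every convex estimator of the form $\sum_{i\le m}\lambda_iK(X_i,\cdot)$, for any kernel fixed in advance and any rule for choosing the coefficients. Such an estimator needs $m>e^{cn}$ observations.

**Remark 3.1.** Polynomially many observations do determine a good convex estimate. Estimate each Legendre coefficient of degree at most $\ell$ by $m^{-1}\sum_iY_iL_\alpha(X_i)$, and call the resulting polynomial $\tilde f$. Since $\mathbb E[Y^2\mid X]\le n+1$,

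$$\mathbb E\|\tilde f-f\|^2\le\frac1{2\ell+2}+\frac{(n+1)^{\ell+1}}m .$$

Now project $\tilde f$ on the cone of convex polynomials in Theorem 2.3. Projection is nonexpansive, so the error increases by at most $\eta$. This estimator uses a space of exponential dimension, as Corollary 3.1 requires.

**Corollary 3.2.** *Let $\psi$ be 1-Lipschitz with $|\psi(0)|\le1$. Let $g(x)=\sum_{t=1}^M\lambda_t\psi(w_t\cdot x+\beta_t)$, where all weights and biases have absolute value at most $W\ge1$. If $g$ is a convex approximation of some $f_\iota$, then $MW^2\ge e^{cn}/(7n)$.*

*Proof.* Put $T=(n+1)W$. Extend the restriction of $\psi$ to $[-T,T]$ by reflection to a $4T$-periodic 1-Lipschitz function. By Parseval's identity and the Cauchy–Schwarz inequality, its Fourier coefficients have absolute sum at most $1+3T$. A complex exponential of an affine function is a product of univariate factors of modulus one. Thus $\|g\|_\otimes\le MW(1+3T)\le7nMW^2$, and Theorem 2.2(iv) applies. □

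The activation need not be convex and the weights may have either sign. Only the function computed by the network is required to be convex.

## 4 A Functional That Detects Convex Approximations

Theorem 2.2 follows from the next proposition, which is proved in Appendix A.

**Proposition 4.1.** *There are absolute constants $D\in\mathbb N$ and $\varepsilon,\gamma\in(0,1)$ with the following property. For every large integer $p$ and $N=(D+10)p$, there are $f\in\mathcal F_N$, a polynomial $f_0$ of degree 11 with $\|f-f_0\|\le e^{-\gamma N}$, and a linear functional $\Delta$ on $L^2([-1,1]^N)$ such that:*

*(a) $\Delta(g)\ge\varepsilon$ whenever $g$ is convex and $\|g-f\|\le\varepsilon$;*

*(b) $\Delta(g)=0$ whenever $g$ has order at most $\gamma N$;*

*(c) $|\Delta(g)|\le2^N\|g\|$ for all $g$;*

*(d) $|\Delta(g)|\le e^{-\gamma N}\|g\|_\otimes$ for all $g$.*

The idea is as follows. The polynomial $f_0$ is convex on a convex set that contains all but an exponentially small part of the box, and $f$ is a convex extension from that set. We construct two dependent random points at which the gradient of $f_0$ violates monotonicity on average. A function of low order cannot distinguish either point from a typical one, so it inherits the violation whenever it is close to $f_0$. The functional $\Delta$ measures the correction that a convex function needs in order to remove this violation.

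*Proof of Theorem 2.2.* Let $R=\lceil64^{1/\gamma}\rceil$, and take the largest $p$ for which $RN\le n$. Then $N$ is proportional to $n$. Choose $N$ disjoint batches of $R$ coordinates. An index $\iota\in[R]^N$ selects one coordinate from each batch, and we set $f_\iota(x)=f(x_\iota)$. This function belongs to $\mathcal F_n$ and is within $e^{-\gamma N}$ of $P_{n,11}$.

For $g\in L^2(\mu)$, let $g_\iota$ be the function on $[-1,1]^N$ obtained by averaging over the unselected coordinates. Averaging preserves convexity, does not increase the order or the product norm, and gives $\|g_\iota-f\|\le\|g-f_\iota\|$. So every convex approximation $g$ of $f_\iota$ satisfies $\Delta(g_\iota)\ge\varepsilon$. Properties (b) and (d) now give (i) and (iv). Properties (b) and (c) give

$$\|g_\iota^{>\gamma N}\|\ge\varepsilon2^{-N}. \tag{2}$$

For (iii), let $(e_t)$ be an orthonormal basis of $\mathcal H$, so that $\sum_t\|e_t\|^2=\int K(x,x)\,d\mu\le1$. Set

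$$Z_\iota=\sum_t\|(e_t)_\iota^{>\gamma N}\|^2.$$

The component indexed by $S$ survives the averaging only if every coordinate of $S$ is selected. For uniform $\iota$, this has probability at most $R^{-|S|}$. Hence $\mathbb EZ_\iota\le64^{-N}$, and $Z_\iota\le32^{-N}$ outside a fraction $2^{-N}$ of the indices. The Cauchy–Schwarz inequality gives $\|g_\iota^{>\gamma N}\|^2\le\|g\|_{\mathcal H}^2Z_\iota$. For the nonexceptional indices, (2) therefore forces

$$\|g\|_{\mathcal H}^2\ge\varepsilon^28^N .$$

For (ii), give a space of dimension $M$ the Hilbert norm $\sqrt M\|\cdot\|$. Again $\sum_t\|e_t\|^2=1$, so the same argument yields $M\|g\|^2\ge\varepsilon^28^N$ outside a fraction $2^{-N}$ of the indices. Since $\|g\|\le\sqrt N+\varepsilon$, we get $M>2^N$ for large $N$. All the claims follow on taking $c$ small enough. □

## A Proof of Proposition 4.1

Let $\theta\in(0,1/2)$ be a small absolute constant, to be fixed in Section A.3, and put

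$$\rho=1-\theta,\qquad D=\lceil(4/\theta)^{18}\rceil .$$

The constants $C_1,C_2$ below do not depend on $\theta$. Throughout, $p$ is large in terms of $\theta$.

### A.1 The target function

There are $N=(D+10)p$ variables:

$$a_i\ \ (i\in[p]),\qquad b_{l,j}\ \ (l\in[9],\ j\in[p]),\qquad y_{i,e}\ \ (i\in[p],\ e\in[D]).$$

Given permutations $\sigma_{e,l}$ of $[p]$ for $e\in[D]$ and $l\in[9]$, define

$$E(i,e)=\{(l,\sigma_{e,l}(i)):l\in[9]\},\qquad\Gamma(i)=\bigcup_eE(i,e).$$

We call $i\in[p]$ a *block*. It is *regular* if the sets $E(i,e)$, $e\in[D]$, are disjoint. We also let $\sigma_{e,0}$ be the identity. The variables $(a,b)$ then form ten groups of size $p$, indexed by $l=0,\dots,9$.

**Lemma A.1.** *There is $\delta>0$, depending only on $D$, such that for large $p$ the permutations can be chosen with the following properties.*

*(i) At least $p/2$ blocks are regular.*

*(ii) For distinct $l,l'\in\{0,\dots,9\}$ and $S,S'\subseteq[p]$, the number of pairs $(i,e)$ with $\sigma_{e,l}(i)\in S$ and $\sigma_{e,l'}(i)\in S'$ is at most*

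$$2D|S||S'|/p+3\sqrt{D|S||S'|}.$$

*(iii) If $J\subseteq[p]$ and $2\le|J|\le\delta p$, then at least two blocks $i\in J$ have at most four elements of $\Gamma(i)$ in $\bigcup_{t\in J\setminus\{i\}}\Gamma(t)$.*

*Proof.* Choose the permutations independently and uniformly. We show that each property holds with probability tending to one.

The expected number of irregular blocks is at most $9D^2$, which gives (i).

For (ii), we use Friedman's theorem [8]. For fixed $D\ge2$ and $\zeta>0$, if $\Pi_1,\dots,\Pi_D$ are independent uniform $p\times p$ permutation matrices, then with probability tending to one the restriction of $\sum_e(\Pi_e+\Pi_e^T)$ to $\mathbf 1^\perp$ has norm at most $2\sqrt{2D-1}+\zeta$. Choose $\zeta$ so that this is below $3\sqrt D$. Apply the theorem to the permutations $\sigma_{e,l'}\sigma_{e,l}^{-1}$, and evaluate the matrix on the indicators of $S$ and $S'$.

For (iii), fix $J$ of size $s\le\delta p$, with $\delta\le1/(2D)$. Reveal the $9Ds$ indices $(l,\sigma_{e,l}(i))$, $i\in J$, one at a time. Each repeats an earlier index with conditional probability at most $2Ds/p$. The probability that some such $J$ has more than $6s/5$ repetitions is at most

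$$\sum_{1\le s\le\delta p}\Big(\frac{3p}s\Big)^s2^{9Ds}\Big(\frac{2Ds}p\Big)^{6s/5}=\sum_{1\le s\le\delta p}\big(C_D(s/p)^{1/5}\big)^s,$$

where $C_D$ depends only on $D$. This tends to zero if $\delta$ is small.

An index shared by $t\ge2$ blocks accounts for at least $t-1\ge t/2$ repetitions. There are therefore at most $12s/5$ pairs consisting of a block and one of its shared indices. Fewer than $s/2$ blocks can have five or more shared indices, which proves (iii). □

Fix such permutations. Writing $b^E=\prod_{j\in E}b_j$, define the multilinear polynomial of degree 11

$$P(a,b,y)=\sum_{i=1}^pa_iQ_i(b,y),\qquad Q_i(b,y)=\frac1{\sqrt D}\sum_{e=1}^Dy_{i,e}\,b^{E(i,e)} .$$

**Lemma A.2.** *There is an absolute constant $C_2\ge4$ such that, with $A=C_2\log D$, the set*

$$\mathcal K=\{y\in[-1,1]^{Dp}:\ \|\nabla^2_{(a,b)}P(a,b,y)\|_{\rm op}\le A\text{ for all }(a,b)\in[-1,1]^{10p}\}$$

*is closed and convex, contains $0$, and has uniform measure at least $1-e^{-p}$.*

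*Proof.* Since $P$ is linear in $y$, only the measure bound needs proof. The Hessian is affine in each coordinate of $(a,b)$, so it suffices to consider the vertices of the cube. Its ten diagonal $p\times p$ submatrices vanish. Let $H$ be the submatrix for two distinct groups.

Take $u,v\in\{0,\pm1\}^p$ with supports $S,S'$, and let $t$ be the number of pairs counted in Lemma A.1(ii). Then $\sqrt D\,u^THv$ is a signed sum of $t$ distinct coordinates of $y$. By Hoeffding's inequality, its absolute value exceeds $5\sqrt{pt}$ with probability at most $2e^{-25p/2}$. There are at most $100\cdot2^{10p}9^p$ choices of groups, vertex, $u$ and $v$. Outside a set of measure $e^{-p}$, we thus have, for all of them,

$$\sqrt D\,|u^THv|\le\min\{t,\,5\sqrt{pt}\}.$$

By Lemma A.1(ii), either $t\le6\sqrt{D|S||S'|}$ or $t\le4D|S||S'|/p$. In both cases,

$$|u^THv|\le10\sqrt{|S||S'|}. \tag{3}$$

We pass to the operator norm by the dyadic argument of Bilu and Linial [3]. For unit vectors $u,v$ and $r\ge0$, let

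$$S_r=\{j:2^{-r-1}<|u_j|\le2^{-r}\},\qquad\alpha_r=2^{-r}|S_r|^{1/2},$$

and define $\beta_r$ in the same way from $v$. Both $\sum\alpha_r^2$ and $\sum\beta_r^2$ are at most $4$.

By (3) and bilinearity, the pair of levels $(r,r')$ contributes at most $10\alpha_r\beta_{r'}$ to $|u^THv|$. The absolute row and column sums of $H$ are at most $\sqrt D$. The same contribution is therefore also bounded by $\sqrt D\,2^{r-r'}\alpha_r^2$ and by $\sqrt D\,2^{r'-r}\beta_{r'}^2$. Use the first bound when $|r-r'|\le\log_2D$, the second when $r'-r>\log_2D$, and the third otherwise. Summing gives $\|H\|_{\rm op}\le C_1\log D$. There are ten groups, so the lemma follows. □

Write $x=(a,b,y)$ and define

$$F(x)=P(x)+A|x|^2,\qquad L=\sqrt D+2A,\qquad f_0=\frac F{L\sqrt N}.$$

Every partial derivative of $F$ is bounded by $L$ over the box, so $|\nabla f_0|\le1$ there.

The mixed Hessian of $P$ between $(a,b)$ and $y$ has absolute row sums at most $\sqrt D$ and column sums at most $10/\sqrt D$. Its norm is therefore at most $\sqrt{10}$. On the convex set $G=[-1,1]^{10p}\times\mathcal K$, it follows that $\nabla^2F\succeq(A-\sqrt{10})I\succ0$. Set

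$$f(x)=\max_{x'\in G}\ \{f_0(x')+\nabla f_0(x')\cdot(x-x')\}.$$

This function is convex and 1-Lipschitz, and it equals $f_0$ on $G$. Since $0\in G$, we have $f\in\mathcal F_N$. Both $f$ and $f_0$ are bounded by $\sqrt N$, so

$$\|f-f_0\|\le2\sqrt N\,e^{-p/2}. \tag{4}$$

### A.2 Two locally uniform random points

Let $\pi=\bigotimes_j\pi_j$ be the product law under which each $a_i$ is uniform on $\{\pm\sqrt\theta\}$ and every other coordinate is a uniform sign. We construct random points $\omega=(a,b,y)$ and $\omega'=(a',b',y)$ in the support of $\pi$.

**Step 1: the coordinates $b$ and $b'$.** Let $(b_j,b_j')$ be independent pairs of uniform signs with correlation $\rho$. Put $u_j=b_j'-\rho b_j$ and $u_j'=b_j-\rho b_j'$. Then

$$\mathbb E[u_j\mid b_j]=0,\qquad\mathbb E[u_j'\mid b_j']=0,\qquad b_j'=\frac{u_j+\rho u_j'}{1-\rho^2}.$$

For $E=E(i,e)$, expand the product of the nine factors:

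$$(b')^E=(1-\rho^2)^{-9}\sum_{T\subseteq E}u^T(\rho u')^{E\setminus T}=W_{i,e}+W_{i,e}' .$$

Here $W_{i,e}$ collects the terms with $|T|\ge5$, and $W'_{i,e}$ those with $|E\setminus T|\ge5$. We have $|W_{i,e}|\le(4/\theta)^9\le\sqrt D$.

Given $b$ and at most four coordinates of $b'$ in $E$, every term of $W_{i,e}$ contains an independent centered factor $u_j$. So $W_{i,e}$ has conditional mean zero. In the same way, $W_{i,e}'$ has conditional mean zero given $b'$ and at most four coordinates of $b$ in $E$.

**Step 2: the coordinates $a$ and $a'$.** Let $q(t)=2\cos^2(\pi t)$ on $[-1/2,1/2]$ and $q(t)=0$ elsewhere. Independently for each block, draw independent uniform signs $\epsilon_i,\epsilon_i'$ and a vector $z_i'\in\mathbb R^D$ with density $q^{\otimes D}$. Set $a_i=\sqrt\theta\,\epsilon_i$ and $a_i'=\sqrt\theta\,\epsilon_i'$.

Obtain $z_i$ from $z_i'$ by one Metropolis step. That is, propose

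$$\tilde z=z_i'+\frac{\epsilon_i'}{4\sqrt D}\mathbf 1,$$

and accept it with probability $\min\{1,q^{\otimes D}(\tilde z)/q^{\otimes D}(z_i')\}$. Otherwise keep $z_i=z_i'$. The proposal is symmetric, so $z_i$ also has density $q^{\otimes D}$. Note that $a_i$ is independent of $z_i$, and that $a_i'$ is independent of $z_i'$.

The acceptance probability is at least $1/5$. To see this, note that $\int((\sqrt q)')^2=\pi^2$. For $|h|=1/(4\sqrt D)$, this gives

$$\int\sqrt{q(t)q(t+h)}\,dt\ge1-\frac{\pi^2}{32D}.$$

Any two probability densities satisfy $\int\min(q_1,q_2)\ge\frac12(\int\sqrt{q_1q_2})^2$. The acceptance probability is thus at least $\frac12(1-\pi^2/32)^2>1/5$. Consequently,

$$\mathbb E[a_i'z_{i,e}]=\mathbb E[a_i'(z_{i,e}-z_{i,e}')]\ge\frac{\sqrt\theta}{20\sqrt D}. \tag{5}$$

**Step 3: the coordinates $y$.** Given all of the above, let the $y_{i,e}$ be independent signs. Their mean is zero in irregular blocks. In regular blocks it is

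$$z_{i,e}(b')^{E(i,e)}+(z_{i,e}'-z_{i,e})W_{i,e}\;=\;z_{i,e}'(b')^{E(i,e)}+(z_{i,e}-z_{i,e}')W_{i,e}' . \tag{6}$$

The left side has absolute value at most $1/2+1/4$, so this is a valid mean. We write $y_i=(y_{i,e})_{e\in[D]}$.

**Lemma A.3.** *Let $U\subseteq\Gamma(i)$ with $|U|\le4$. Given $b$ and all $b_j'$ with $j\notin\Gamma(i)\setminus U$, the vector $(a_i,y_i)$ is uniform on $\{\pm\sqrt\theta\}\times\{\pm1\}^D$. The same holds for $(a_i',y_i)$ with the roles of $b$ and $b'$ exchanged.*

*Proof.* This is clear for irregular blocks. For a regular block, condition also on $z_i,z_i',a_i,a_i'$. The sets $E(i,e)$ are disjoint, so the signs $y_{i,e}$ are still independent.

By Step 1 and the left side of (6), the conditional mean of $y_{i,e}$ is $z_{i,e}\xi_e$, where $\xi_e$ depends only on the conditioned coordinates of $b$ and $b'$. The $z_{i,e}$ are independent and centered, and they are independent of $(a_i,b,b')$. Now average over $z_i,z_i',a_i'$ while keeping $a_i$ fixed. Every nonempty product of the $y_{i,e}$ has conditional mean zero, which proves the first claim.

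The second claim follows in the same way from the right side of (6) and the independence of $z_i'$ and $a_i'$. □

**Lemma A.4.** *Let $d_0=\lfloor\delta p\rfloor-1$. There are vector fields $V,V'$ on the support of $\pi$, with coordinates bounded by 2, such that*

$$\mathbb E[h(\omega)(\omega_j-\omega_j')]=\mathbb E_\pi[hV_j],\qquad\mathbb E[h(\omega')(\omega_j'-\omega_j)]=\mathbb E_\pi[hV_j']$$

*for every coordinate $j$ and every function $h$ of at most $d_0$ coordinates.*

*Proof.* We prove the first identity; the second is symmetric. Let $\mathcal G_i$ be the $\sigma$-algebra generated by $b$, $a_i$, $a_i'$, $y_i$ and the coordinates of $b'$ in $\Gamma(i)$.

Let $i\in J$ with $|J|\le\delta p$. We claim that, given $\mathcal G_i$, the vectors $(a_t,y_t)$ with $t\in J\setminus\{i\}$ are independent and uniform.

If $|J|\ge2$, Lemma A.1(iii) provides $t\ne i$ whose set $U$ of shared indices has size at most four. The variables generating $\mathcal G_i$, and the variables of the other blocks in $J\setminus\{t\}$, are functions of three things: $b$, the coordinates of $b'$ outside $\Gamma(t)\setminus U$, and auxiliary randomness independent of block $t$. Lemma A.3 shows that $(a_t,y_t)$ is uniform given all of them. Removing $t$ and using induction proves the claim.

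For each coordinate $j$, fix a block $i$ such that $\omega_j-\omega_j'$ is $\mathcal G_i$-measurable, and define

$$V_j=\mathbb E[\omega_j-\omega_j'\mid b,a_i,y_i].$$

Given $h$, let $J$ consist of $i$ and the blocks whose $a$ or $y$ coordinates occur in $h$. By the claim, $\mathbb E[h(\omega)\mid\mathcal G_i]$ is the $\pi$-average of $h$ over all coordinates other than $(b,a_i,y_i)$. By Lemma A.3 with $U=\emptyset$, the vector $(b,a_i,y_i)$ has the same law as under $\pi$. The identity follows. □

**Lemma A.5.** *We have $\mathbb E|\omega-\omega'|^2=20\theta p$ and*

$$\mathbb E\langle\nabla P(\omega)-\nabla P(\omega'),\,\omega-\omega'\rangle\le-\frac{\rho^9\sqrt\theta}{40}\,p .$$

*Proof.* Each of the $10p$ coordinates of $(a,b)$ contributes $2\theta$ to the first expectation. The $y$ coordinates contribute to neither.

Consider a coordinate $b_j$ in the second expectation. Every monomial of $\partial_{b_j}P$ is a factor $a_iy_{i,e}$ times a function of $b$. By Lemma A.3, $a_iy_{i,e}$ is centered given $(b,b_j')$, and $a_i'y_{i,e}$ is centered given $(b',b_j)$. So $b_j$ contributes zero.

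The coordinate $a_i$ contributes

$$\mathbb E\big[(Q_i(b,y)-Q_i(b',y))(a_i-a_i')\big].$$

The variable $a_i$ is centered and independent of $(b,b',y)$. Lemma A.3 gives $\mathbb E[Q_i(b',y)a_i']=0$. What remains is $-\mathbb E[Q_i(b,y)a_i']$, which vanishes for irregular blocks. For regular blocks, use the left side of (6), the identity $\mathbb E[W_{i,e}\mid b]=0$, and (5):

$$\mathbb E[Q_i(b,y)a_i']=\frac1{\sqrt D}\sum_e\mathbb E[a_i'z_{i,e}]\;\mathbb E\big[b^{E(i,e)}(b')^{E(i,e)}\big]\ge\frac{\rho^9\sqrt\theta}{20}.$$

At least $p/2$ blocks are regular. □

### A.3 Smoothing and the functional

We now pass from the discrete law $\pi$ to the uniform measure by an operator that preserves convexity. For $s,t\in[-1,1]$, set

$$\kappa_j(s,t)=\tfrac18\,q(t-s/2)+r_j(t),\qquad r_j(t)=\tfrac12-\tfrac18\int q(t-s'/2)\,d\pi_j(s').$$

Each $\kappa_j(s,\cdot)$ is a probability density on $[-1,1]$. The kernel is continuously differentiable in $s$ and satisfies

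$$\tfrac14\le\kappa_j\le\tfrac34,\qquad|\partial_s\kappa_j|\le\tfrac12,\qquad\int\kappa_j(s,t)\,d\pi_j(s)=\tfrac12 .$$

For $s\in[-1,1]^N$, define

$$\mathcal Sg(s)=\int g(x)\prod_j\kappa_j(s_j,x_j)\,dx.$$

We use three properties of this operator.

*Convexity.* To sample from $\kappa_j(s_j,\cdot)$, with probability $1/8$ add noise of density $q$ to $s_j/2$, and otherwise draw a point whose law does not depend on $s_j$. For fixed auxiliary randomness, the sample is affine in $s$. Hence $\mathcal Sg$ is convex whenever $g$ is.

*Gradient bound.* For fixed $s$, the scores $\partial_s\kappa_j/\kappa_j$ are independent, centered and bounded by 2. Bessel's inequality gives $|\nabla\mathcal Sg(s)|^2\le4\,\mathcal S(|g|^2)(s)$. It follows that

$$\mathbb E_\pi|\nabla\mathcal Sg|^2\le4\|g\|^2,\qquad\max_s|\nabla\mathcal Sg(s)|\le2(3/2)^{N/2}\|g\|. \tag{7}$$

*Action on $F$.* The functions $q$ and $r_j$ are even. Thus $\kappa_j(s_j,\cdot)$ has mean $s_j/16$, and its second moment is $s_j^2/32$ plus a constant. Therefore

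$$\mathcal SF(s)=16^{-11}P(s)+\tfrac A{32}|s|^2+\text{const}. \tag{8}$$

Define the linear functionals

$$\Lambda(g)=\frac{\mathbb E\langle\nabla\mathcal Sg(\omega)-\nabla\mathcal Sg(\omega'),\,\omega-\omega'\rangle}{8\sqrt N},\qquad\Lambda_0(g)=\frac{\mathbb E_\pi\langle\nabla\mathcal Sg,\,V+V'\rangle}{8\sqrt N},$$

and let $\Delta=\Lambda-\Lambda_0$. We have $|\omega-\omega'|\le2\sqrt N$ and $|V+V'|\le4\sqrt N$. Together with (7), this gives

$$|\Lambda_0(g)|\le\|g\|,\qquad|\Delta(g)|\le\max_s|\nabla\mathcal Sg(s)|, \tag{9}$$

for real or complex $g$. We now verify the four properties.

**Properties (b) and (c).** If $g$ has order at most $d_0$, each $\partial_j\mathcal Sg$ is a sum of functions of at most $d_0$ coordinates. Lemma A.4 then gives $\Delta(g)=0$. Property (c) follows from (7) and (9).

**Property (a).** By (8) and Lemma A.5,

$$8\sqrt N\,\Lambda(F)\le\Big(-\frac{\rho^9\sqrt\theta}{40\cdot16^{11}}+\frac54A\theta\Big)p .$$

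Since $A=C_2\log D=O(\log(1/\theta))$, the expression in parentheses is negative for all small $\theta$. Fix such a $\theta$. Then $D$, $\delta$, $A$ and $L$ are absolute constants.

For large $p$, the polynomial $f_0$ has order at most $d_0$. As $N=(D+10)p$, there is an absolute $\varepsilon\in(0,1)$ such that

$$\Lambda_0(f_0)=\Lambda(f_0)\le-3\varepsilon .$$

Let $g$ be convex with $\|g-f\|\le\varepsilon$. By (4), $\|g-f_0\|\le2\varepsilon$ for large $p$, and (9) gives $\Lambda_0(g)\le-\varepsilon$. The gradient of the convex function $\mathcal Sg$ is monotone, so $\Lambda(g)\ge0$. Hence $\Delta(g)\ge\varepsilon$.

**Property (d).** By linearity and (c), it suffices to treat $g=\prod_j\varphi_j(x_j)$ with $|\varphi_j|\le1$. Let $\alpha_j$ be the uniform mean of $\varphi_j$, and let $v_j=\|\varphi_j-\alpha_j\|\le1$. The bounds on $\kappa_j$ give

$$\mathcal Sg(s)=\prod_j\big(\alpha_j+\beta_j(s_j)\big),\qquad|\beta_j|\le2v_j,\qquad|\beta_j'|\le2v_j .$$

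Suppose first that $\sum_jv_j\le d_0/12$. We have $\Delta(g)=\Delta(g^{>d_0})$, and every partial derivative of $\mathcal S(g^{>d_0})$ is bounded by

$$\sum_{|S|>d_0}\prod_{j\in S}2v_j\le e^{-d_0}\prod_j(1+2ev_j)\le e^{-d_0/2}.$$

Otherwise $\sum_jv_j^2\ge d_0^2/(144N)$. Since $\kappa_j\ge1/4$, the variance of $\varphi_j$ under $\kappa_j(s_j,\cdot)$ is at least $v_j^2/2$. Hence $|\alpha_j+\beta_j(s_j)|^2\le1-v_j^2/2$, and every partial derivative of $\mathcal Sg$ is bounded by

$$2\exp\Big(\frac14-\frac{d_0^2}{576N}\Big).$$

As $d_0$ is proportional to $N$, (9) gives $|\Delta(g)|\le e^{-\gamma N}$ in both cases, for an absolute $\gamma>0$.

Finally, decrease $\gamma$ so that, for large $p$, we have $\gamma N\le d_0$ and the right side of (4) is at most $e^{-\gamma N}$. This proves Proposition 4.1. □

## B Proof of Theorem 2.3

We construct a univariate operator and apply it to each variable in turn. As in [4], convexity is checked by moving derivatives from the kernel to the function. Here the operator must also preserve joint convexity with the variables on which it does not act.

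**Lemma B.1.** *For every $\ell\in\mathbb N$ and $\tau>0$, there is a smooth kernel $\kappa\ge0$ on $[-1,1]^2$, polynomial in its first argument, such that $Tg(x)=\int_{-1}^1\kappa(x,y)g(y)\,dy$ has the following properties.*

*(i) $T1=1$, and $T$ preserves the uniform mean.*

*(ii) $\|Tg-g\|\le\tau\|g\|$ for all univariate polynomials $g$ of degree at most $\ell$.*

*(iii) Applying $T$ in one variable to a smooth convex function over a box gives a convex function.*

*Proof.* Let $h\in(0,1/4)$, and let $\beta$ be a smooth even probability density supported in $[-h/2,h/2]$. Set

$$\kappa_0(x,y)=(1-2h)\,\beta\big(y-(1-h)x\big)+r(y),$$

where $r$ is chosen so that the uniform average of $\kappa_0$ over $x$ is $1/2$. Then

$$r\ge\frac12-\frac{1-2h}{2(1-h)}\ge\frac h2,\qquad\int_{-1}^1r=2h.$$

So each $\kappa_0(x,\cdot)$ is a probability density. As $h\to0$, the associated operator tends to the identity on polynomials of degree at most $\ell$. Fix $h$ so that it satisfies (ii) with $\tau/2$.

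Define

$$\Psi_0(x,y)=\int_{-1}^y(y-y')\,\kappa_0(x,y')\,dy'.$$

This is a convex function of $y-(1-h)x$ plus a function of $y$ with second derivative $r$. Hence $\nabla^2\Psi_0\succeq\mathrm{diag}(0,h/2)$. For $|y|\ge1-h/2$, both $\partial_x^2\Psi_0$ and $\partial_x\partial_y\Psi_0$ vanish.

Choose $\chi\in C_c^\infty(-1,1)$ equal to one for $|y|\le1-h/2$, and put

$$\Psi_1=\Psi_0+t\,(x^2-\tfrac13)\chi(y)^2 .$$

The cross term in the Hessian form of the added function is at most

$$8t|\chi\chi'\xi_1\xi_2|\le t\chi^2\xi_1^2+16t(\chi')^2\xi_2^2.$$

For small $t>0$, it follows that $\nabla^2\Psi_1\succeq\mathrm{diag}(t\chi^2,h/4)$.

Let $\Psi$ be the Legendre projection of $\Psi_1$, in the variable $x$, on polynomials of degree at most $k\ge2$. Since $\Psi_1$ is smooth on the closed square, $\Psi\to\Psi_1$ in $C^2$ as $k\to\infty$. For $|y|\ge1-h/2$, the function $\Psi_1$ is quadratic in $x$, so $\Psi=\Psi_1$ there. On the remaining strip, $\nabla^2\Psi_1$ is uniformly positive definite. Thus $\Psi$ is convex for large $k$.

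Set $\kappa=\Psi_{yy}\ge0$. The two modifications change neither $\Psi_0$ near $y=\pm1$ nor its average over $x$, which gives (i). Taking $t$ small and then $k$ large makes $\kappa-\kappa_0$ uniformly small, which gives (ii).

For (iii), let $g(y,w)$ be smooth and convex. The functions $\Psi_{xx}$ and $\Psi_{xy}$ vanish near $y=\pm1$. After integration by parts, the second derivative of $Tg$ in a direction $(\xi,v)$ equals

$$\int_{-1}^1\big(\xi^2\Psi_{xx}\,g_{yy}-2\xi\Psi_{xy}\,g_{yv}+\Psi_{yy}\,g_{vv}\big)\,dy,$$

where the subscript $v$ denotes a directional derivative in $w$. The integrand is the trace inner product of

$$\begin{pmatrix}\xi^2\Psi_{xx}&-\xi\Psi_{xy}\\-\xi\Psi_{xy}&\Psi_{yy}\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}g_{yy}&g_{yv}\\g_{yv}&g_{vv}\end{pmatrix}.$$

Both matrices are positive semidefinite, so the integrand is nonnegative. □

*Proof of Theorem 2.3.* Choose $\ell\ge1$ with $2(2\ell+2)^{-1/2}\le\eta/2$. Take $T$ from Lemma B.1 with $\tau=\eta/(2\ell)$, and let $g=T^{\otimes n}f$. The degree of $g$ in each variable is bounded by a number $k$ that depends only on $\eta$.

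A Lipschitz convex function over $B$ is a uniform limit of smooth convex functions. By Lemma B.1(iii), $g$ is therefore convex over $B$.

By positivity and Lemma B.1(i), $T$ is a contraction on $L^2$ that preserves both constants and centered functions. Hence $T^{\otimes n}$ preserves each subspace of the decomposition in Section 2.1. Every nonzero component $(f_\ell)_S$ has $|S|\le\ell$. Telescoping over the variables in $S$ and using Lemma B.1(ii), we get

$$\|(T^{\otimes n}-I)(f_\ell)_S\|\le|S|\,\tau\,\|(f_\ell)_S\|.$$

These errors are orthogonal, and the variance of $f$ is at most $1/2$ by Proposition 2.1. Thus $\|(T^{\otimes n}-I)f_\ell\|\le\ell\tau$, and

$$\|g-f\|\le2\|f-f_\ell\|+\ell\tau\le\eta.\qquad\square$$
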